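\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bT}{\mathbf{\Theta}}\newcommand{\bDel}{\mathbf{\Delta}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bo}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
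\allowdisplaybreaks

\begin{document}
\title{{\Large \textbf{On the clustering aspect of local minima\\ in nonnegative matrix factorization}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper explains when the local minima of the standard nonnegative matrix factorization (NMF) are clusterings. For generic block-diagonal data, we prove that every factor of every local minimum lies in a single block. Under a sharp balance condition, the correct clustering is the only local minimum, for any number $K$ of clusters. For rank-one blocks with arbitrary noise of relative spectral norm $O(1/K)$, every local minimum of full numerical rank has nearly orthogonal factors and recovers the clusters. If the cluster strengths are distinct and balanced and the noise is small, any other local minimum can be improved by a small step. No penalty, extra constraint, extra factor, or initialization is used.
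\end{abstract}

\section{Introduction}\label{introduction}
Given a feature-by-item matrix $\bA=[\ba_1,\ldots,\ba_N]\in\mathbb{R}_+^{M\times N}$, the standard NMF seeks a basis matrix $\bB\in\mathbb{R}_+^{M\times r}$ and a coefficient matrix $\bC\in\mathbb{R}_+^{r\times N}$ that solve
\begin{equation}
\min_{\bB\ge\bo,\;\bC\ge\bo}J(\bB,\bC)=\tfrac12\|\bA-\bB\bC\|_F^2. \label{nmf}
\end{equation}
To find $K$ clusters, one takes $r=K$, normalizes the columns of $\bB$, and labels each item by its largest coefficient. In the experiments of Xu et al.~\cite{Xu} and Kim and Park~\cite{Kim}, NMF did better than spectral methods and $K$-means, although nothing in eq.~\ref{nmf} asks for a partition.

Mirzal and Furukawa~\cite{Mirzal} asked why. They proposed that the optimality conditions of eq.~\ref{nmf} already push $\bB$ and $\bC$ towards orthogonality, and supported this by a heuristic argument in which the Lagrange multipliers are set to zero. Since NMF is computed by local search, an explanation should indeed cover local minima and not only the global one. The known results on local minima are mostly negative. Zhang~\cite{Zhang} showed that they are all global when the data have rank one, but that two perfectly separated clusters of very unequal sizes already create spurious (non-global) local minima. He suggested that the empirical success of NMF may depend on some balance condition.

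This work finds that condition, and proves the proposal of \cite{Mirzal} for clustered data. There are three main results.

First, for generic block-diagonal data with blocks $\bA_1,\ldots,\bA_K$ of any rank, no local minimum mixes two blocks (theorem~\ref{aligned}). If the blocks are connected and their singular values satisfy
\begin{equation}
\sigma_1(\bA_i)^2+\sigma_2(\bA_i)^2<2\,\sigma_1(\bA_j)^2\quad\text{for all }i\ne j, \label{balance}
\end{equation}
then the correct clustering is the \emph{only} local minimum (theorem~\ref{unique}). The constant $2$ is sharp. On the same data $K$-means can have spurious local minima, so this is a real difference between the two objectives.

Second, for rank-one blocks with arbitrary noise, every local minimum either is close to a matrix of rank less than $K$ or recovers all clusters up to the noise level (theorem~\ref{fullrank}). The noise tolerance does not depend on $M$ or $N$, and neither genericity nor eq.~\ref{balance} is needed.

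Third, if the strengths of the noisy blocks are distinct and balanced, then every local minimum that fails to recover the clusters can be improved by a small change in one factor (theorem~\ref{shallow}).

All three results come from one inequality, which holds at every local minimum for every nonnegative data matrix.

\section{Clustering aspect of local minima}\label{main}
Let $\bb_k$ be the $k$-th column of $\bB$ and $\bc_k^T$ the $k$-th row of $\bC$. We write
\begin{equation*}
\bP=\bB\bC,\quad \bP_k=\bb_k\bc_k^T=\lambda_k\bw_k\bh_k^T,\quad \bQ_k=\bP-\bP_k,
\end{equation*}
where $\bw_k$ and $\bh_k$ are nonnegative unit vectors, chosen arbitrarily if $\bP_k=\bo$. We call $\bP_k$ a \emph{factor} and $\lambda_k=\|\bP_k\|_F$ its \emph{weight}. For a set $\Omega$ of entries, $\ip{\cdot}{\cdot}_\Omega$ and $\|\cdot\|_\Omega$ denote the Frobenius inner product and norm restricted to $\Omega$. A set of rows used as a subscript stands for all entries in those rows.

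A local minimum satisfies the Karush-Kuhn-Tucker (KKT) conditions: $(\bP-\bA)\bC^T$ and $\bB^T(\bP-\bA)$ are nonnegative, and they vanish on the supports of $\bB$ and $\bC$ respectively. We use them in the following forms:
\begin{align}
&\ip{\bA-\bP}{\bP_k}_\Omega=0\quad\text{if $\Omega$ is a row or a column}, \label{k1}\\
&\ip{\bP-\bA}{\bB'\bC}\ge0\quad\text{for all }\bB'\ge\bo, \label{k2}\\
&\lambda_k\bw_k=[(\bA-\bQ_k)\bh_k]_+\quad\text{if }\lambda_k>0, \label{k3}
\end{align}
together with the transposed versions of eq.~\ref{k2} and eq.~\ref{k3}.

These conditions alone do not give a clustering. Let $\bA=3\bI_3$ and $\bB=\bC=\mathbf{1}\mathbf{1}^T-\bI_3$. Both gradients equal $2\bI_3$, so this is a KKT point, and $\bP$ has full rank. Yet every factor is divided equally between two clusters, and any two basis vectors have cosine $1/2$. Second-order information is therefore necessary.

We discuss four settings: (1) arbitrary data, (2) block-diagonal data, (3) noisy data with a local minimum of full rank, and (4) noisy data with an arbitrary local minimum.

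\subsection{Arbitrary data}\label{arbitrary}
A set $S$ of features and a set $T$ of items define the \emph{cut} $\partial=(S\times T^c)\cup(S^c\times T)$. The following theorem says that a factor can straddle a weak cut of the data only if it is nearly orthogonal to all other factors.

\begin{theorem}\label{cut}
Let $(\bB,\bC)$ be a local minimum of eq.~\ref{nmf}, for any $\bA\ge\bo$ and any $r$. Fix $k$, $S$, and $T$. Let $s$ and $t$ be the squared norms of $\bw_k$ on $S$ and of $\bh_k$ on $T$, and let $e=\ip{\bA}{\bP_k}_\partial$. Then
\begin{align}
\ip{\bQ_k}{\bP_k}_\partial&\le e, \label{c1}\\
\lambda_k^2\,|s-t|&\le 2e, \label{c2}\\
(1-s)\ip{\bQ_k}{\bP_k}_S&\le\sqrt e\,\|\bP\|_S. \label{c3}
\end{align}
\end{theorem}
\begin{IEEEproof}
Put $\alpha_m=1_S(m)-s$, $\beta_n=1_T(n)-s$, and $\Theta_{mn}=\alpha_m+\beta_n$. Multiply entry $m$ of $\bb_k$ by $\exp(x\alpha_m)$ and entry $n$ of $\bc_k$ by $\exp(x\beta_n)$. In all other columns of $\bB$, multiply the rows in $S$ by $1+y$. This is feasible for $|y|<1$, and the objective becomes
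\begin{equation*}
\phi(x,y)=\tfrac12\|\exp(x\bT)\circ\bP_k+\bQ_k+y\bD-\bA\|_F^2.
\end{equation*}
Here $\circ$ and $\exp$ act entrywise, and $\bD$ is $\bQ_k$ with the rows outside $S$ set to zero. The Hessian of $\phi$ at the origin is positive semidefinite. Its entries are
\begin{align*}
\phi_{xx}&=\|\bT\circ\bP_k\|_F^2+\ip{\bP-\bA}{\bT\circ\bT\circ\bP_k},\\
\phi_{xy}&=\ip{\bT\circ\bP_k}{\bD},\qquad \phi_{yy}=\|\bQ_k\|_S^2\le\|\bP\|_S^2 .
\end{align*}
Since $(\alpha_m-\beta_n)^2=1_\partial(m,n)$, we have
\begin{equation*}
\Theta_{mn}^2=1_\partial(m,n)+4\alpha_m\beta_n=2\alpha_m^2+2\beta_n^2-1_\partial(m,n).
\end{equation*}
The first expression and $\sum_m(\bw_k)_m^2\alpha_m=0$ give $\|\bT\circ\bP_k\|_F^2=\|\bP_k\|_\partial^2$. The second expression and eq.~\ref{k1} show that the other term of $\phi_{xx}$ is $\ip{\bA-\bP}{\bP_k}_\partial$. Therefore
\begin{equation}
\phi_{xx}=e-\ip{\bQ_k}{\bP_k}_\partial, \label{hess}
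\end{equation}
and eq.~\ref{c1} follows.

Summing eq.~\ref{k1} over the rows in $S$, and subtracting its sum over the columns in $T$, we get
\begin{equation*}
\lambda_k^2(s-t)=\ip{\bA-\bQ_k}{\bP_k}_{S\times T^c}-\ip{\bA-\bQ_k}{\bP_k}_{S^c\times T}.
\end{equation*}
As $\bA$, $\bQ_k$, and $\bP_k$ are nonnegative, eq.~\ref{c1} gives eq.~\ref{c2}.

Finally, let $q=\ip{\bQ_k}{\bP_k}_{S\times T^c}$. Then $q\le e$ and $q\le\|\bP\|_S^2$, so $q\le\sqrt e\,\|\bP\|_S$. Also
\begin{equation*}
2(1-s)\ip{\bQ_k}{\bP_k}_S-q=\phi_{xy}\le\sqrt{\phi_{xx}\phi_{yy}}\le\sqrt e\,\|\bP\|_S .
\end{equation*}
Adding the two bounds proves eq.~\ref{c3}.
\end{IEEEproof}

\subsection{Block-diagonal data}\label{block}
From now on $K\ge2$, the features are partitioned into $S_1,\ldots,S_K$, and the items into $T_1,\ldots,T_K$. In this subsection $\bA$ vanishes outside its blocks $\bA_i$ on $S_i\times T_i$.

We call $\bA$ \emph{untied} if nonzero submatrices of two different blocks never have the same spectral norm. This is a generic property. If the items are multiplied by independent positive random numbers with densities, however close to one, the result is untied with probability one. Indeed, each of the finitely many norms is homogeneous in the multipliers of its own block, so its distribution has no atoms.

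We call $(\bB,\bC)$ \emph{aligned} if every factor is supported in a single block. In that case $\bP^{(i)}$ denotes the sum of the factors in block $i$, and
\begin{equation*}
g_i=\max\{\bx^T(\bA_i-\bP^{(i)})\by:\ \bx,\by\ge\bo,\ \|\bx\|=\|\by\|=1\}.
\end{equation*}
The next theorem reduces the local minima for $\bA$ to those for its blocks.

\begin{theorem}\label{aligned}
Let $\bA$ be block diagonal and let $r$ be arbitrary.

(a) If $\bA$ is untied, then every local minimum is aligned.

(b) Let $(\bB,\bC)$ be aligned and have no zero factor. If it is a local minimum, then for each $i$ the factors in block $i$ form a local minimum for $\bA_i$, and $\lambda_k\ge g_i$ for every factor $k$ outside block $i$. Conversely, these conditions with strict inequalities imply that $(\bB,\bC)$ is a local minimum.
\end{theorem}
\begin{IEEEproof}
(a) Let $\bP_k\ne\bo$, and apply theorem~\ref{cut} to each pair $(S_i,T_i)$, for which $e=0$. By eq.~\ref{c2} the corresponding numbers $s_i$ and $t_i$ are equal. If some $s_i=1$, then $\bP_k$ lies in block $i$.

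Otherwise eq.~\ref{c3} gives $\ip{\bQ_k}{\bP_k}_{S_i}=0$ for all $i$, so $\bQ_k$ vanishes on the support of $\bP_k$. For each $i$ with $s_i>0$, let $\bA_i'$ be the submatrix of $\bA_i$ on this support. By eq.~\ref{k3} and its transpose, the restrictions of $\bw_k$ and $\bh_k$ are entrywise positive singular vectors of $\bA_i'$ with singular value $\lambda_k$. The Perron-Frobenius theorem gives $\|\bA_i'\|_2=\lambda_k$. There are at least two such $i$, so $\bA$ has a tie.

(b) The first condition is clearly necessary. For the second, let $\bx,\by$ attain $g_i$, and replace $\bP_k$ by $\lambda_k(\bw_k+\tau\bx)(\bh_k+\tau\by)^T$. This changes $J$ by $\lambda_k(\lambda_k-g_i)\tau^2+\lambda_k^2\tau^4/2$, so $\lambda_k\ge g_i$.

For the converse, let $i(k)$ be the block of factor $k$. At a nearby feasible point, let $\bb_k^i$ and $\bc_k^i$ be the restrictions of the $k$-th pair of vectors to $S_i$ and $T_i$. Keeping only the pieces with $i=i(k)$ gives an aligned point, whose quantities we mark with a prime. Diagonal block $i$ contributes to $J$ at least
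\begin{equation*}
\tfrac12\|\bA_i-\bP'^{(i)}\|_F^2-g_i'\sum_{k:\,i(k)\ne i}\|\bb_k^i\|\,\|\bc_k^i\|.
\end{equation*}
Nonnegative factors cannot cancel, so the off-diagonal blocks contribute at least
\begin{multline*}
\tfrac12\sum_k\sum_{i\ne i(k)}\Big(\|\bb_k^i\|^2\|\bc_k^{i(k)}\|^2+\|\bb_k^{i(k)}\|^2\|\bc_k^i\|^2\Big)\\
\ge\sum_k\sum_{i\ne i(k)}\lambda_k'\,\|\bb_k^i\|\,\|\bc_k^i\| .
\end{multline*}
By continuity $\lambda_k'>g_i'$ for $i\ne i(k)$. Hence the objective is at least $\frac12\sum_i\|\bA_i-\bP'^{(i)}\|_F^2$, which is at least $J(\bB,\bC)$ by local minimality in each block.
\end{IEEEproof}

A block is \emph{connected} if the bipartite graph of its nonzero entries is connected. It then has a unique pair of nonnegative unit singular vectors $\bu_i,\bv_i$, which belongs to $\sigma_1(\bA_i)$ and is positive on $S_i$ and $T_i$. We set $\sigma_2(\bA_i)=0$ for a block of rank one.

\begin{theorem}\label{unique}
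Let $\bA$ be untied, with $K$ connected blocks that satisfy eq.~\ref{balance}, and let $r=K$. Up to the order and scaling of the factors, eq.~\ref{nmf} has exactly one local minimum. It is given by $\bP_k=\sigma_1(\bA_k)\bu_k\bv_k^T$. In particular, the columns of $\bB$ are orthogonal with supports $S_1,\ldots,S_K$, and the rows of $\bC$ are orthogonal with supports $T_1,\ldots,T_K$.
\end{theorem}
\begin{IEEEproof}
A global minimum exists, since the sublevel sets are compact once $\|\bb_k\|=\|\bc_k\|$ is imposed. Take any local minimum. It is aligned by theorem~\ref{aligned}. Suppose that block $j$ contains no nonzero factor.

Then no factor is zero. Indeed, if $\bb_k=\bo$, adding $\tau\bv_j$ to $\bc_k$ leaves $J$ unchanged, and afterwards the derivative of $J$ with respect to $\bb_k$ in the direction $\bu_j$ is at most $-\tau\sigma_1(\bA_j)<0$. The case $\bc_k=\bo$ is symmetric.

So some block $i\ne j$ contains $\nu\ge2$ factors. By theorem~\ref{aligned}(b), each has weight at least $g_j=\sigma_1(\bA_j)$. By eq.~\ref{k1}, $\|\bP^{(i)}\|_F^2=\ip{\bA_i}{\bP^{(i)}}$, and $\bP^{(i)}$ has rank at most $\nu$. Nonnegativity and von Neumann's trace inequality now give
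\begin{align*}
\nu\,\sigma_1(\bA_j)^2\le\|\bP^{(i)}\|_F^2&\le\sum_{l\le\nu}\sigma_l(\bA_i)^2\\
&\le\frac{\nu}{2}\left(\sigma_1(\bA_i)^2+\sigma_2(\bA_i)^2\right),
\end{align*}
which contradicts eq.~\ref{balance}. Thus each block contains exactly one nonzero factor. By eq.~\ref{k3}, that factor is formed by a nonnegative singular pair of the block.
\end{IEEEproof}

The constant in eq.~\ref{balance} is sharp for every pair of singular values $p>q\ge0$. Take
\begin{equation*}
\bA_1=\frac12\begin{bmatrix}p+q&p-q\\p-q&p+q\end{bmatrix}
\end{equation*}
and any $1\times1$ blocks $a_2>\cdots>a_K>0$ with $2a_K^2<p^2+q^2$. Use one factor for each row of $\bA_1$ and one for each of $a_2,\ldots,a_{K-1}$. All weights exceed $g_K=a_K$, and the other $g_i$ vanish. By theorem~\ref{aligned}(b), this is a local minimum that misses cluster $K$.

Some assumption on ties is also needed. For $\bA=\mathrm{diag}(a,1,1)$ with $1<a<\sqrt2$, put two factors of weight $a/2$ on the first entry and the factor $\frac12\mathbf{1}\mathbf{1}^T$ on the block $\bI_2$. That block has $g_2=1/2<a/2$, so this is a local minimum that merges two clusters.

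For NMF such a merge requires an exact tie, whereas for $K$-means it does not. Consider three tight clusters of similar sizes around orthonormal centers. Split the first optimally in two, and merge the other two. The merged items are at distance about $1/\sqrt2$ from their own centroid and about $\sqrt2$ from the others, so this is a local minimum of $K$-means.

\subsection{Noisy data and local minima of full rank}\label{noisy}
We now allow noise in all entries. In this subsection and the next, $r=K$ and
\begin{equation}
\bA=\sum_{i=1}^K\sigma_i\bu_i\bv_i^T+\bE\ge\bo,\qquad\|\bE\|_2\le\varepsilon. \label{model}
\end{equation}
Here $\bu_i$ and $\bv_i$ are nonnegative unit vectors supported in $S_i$ and $T_i$, and $\bA$ is scaled so that $1=\sigma_1\ge\cdots\ge\sigma_K>0$. The matrix $\bE$ is otherwise arbitrary.

We say that $(\bB,\bC)$ \emph{recovers the clusters} if, after reordering the factors and scaling the columns of $\bB$ to unit length,
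\begin{align}
\|\bP_k-\sigma_k\bu_k\bv_k^T\|_F&\le15\,\varepsilon, \label{r1}\\
\max(\bw_k^T\bw_l,\ \bh_k^T\bh_l)&\le4\,\varepsilon/\sigma_K, \label{r2}\\
|C_{kn}-\bu_k^T\ba_n|&\le9\sqrt K\,\varepsilon\,\|\ba_n\|/\sigma_K \label{r3}
\end{align}
for all $k\ne l$ and all $n$. Eq.~\ref{r2} is the approximate orthogonality proposed in \cite{Mirzal}. By eq.~\ref{r3}, an item is labeled correctly whenever its cosine with its own center $\bu_i$ exceeds its other cosines by more than $18\sqrt K\varepsilon/\sigma_K$. The same holds for the features by transposition.

\begin{theorem}\label{fullrank}
There is an absolute constant $c_0>0$ with the following property. Let $(\bB,\bC)$ be a local minimum, and let $0<\mu\le\min\{\sigma_K,\sigma_K(\bB\bC)\}$. If $K\varepsilon\le c_0\mu^{14}$, then $(\bB,\bC)$ recovers the clusters.
\end{theorem}

The condition on $\sigma_K(\bB\bC)$ can be checked from the output. Global minima satisfy it for small noise: comparing with the noiseless part $\bA_0$ of eq.~\ref{model} gives $\|\bP-\bA_0\|_F^2\le2\ip{\bE}{\bP-\bA_0}$, and hence $\sigma_K(\bP)\ge\sigma_K-3\sqrt K\varepsilon$.

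The proof uses two lemmas. Let $\bU=[\bu_1,\ldots,\bu_K]$, $\bV=[\bv_1,\ldots,\bv_K]$, and $\eta=\sqrt{K\varepsilon}$. Let $s_{ik}$ and $t_{ik}$ be the squared norms of $\bw_k$ on $S_i$ and of $\bh_k$ on $T_i$, and put
\begin{gather*}
x_{ik}=\bu_i^T\bw_k,\qquad y_{ik}=\bv_i^T\bh_k,\qquad \pi_{ik}=\lambda_kx_{ik}y_{ik},\\
G_{ij}=\bu_i^T\bP\bv_j,\qquad \omega_{ik}=\ip{\bQ_k}{\bP_k}_{S_i}.
\end{gather*}
All these numbers are nonnegative, and $G_{ii}=\sum_k\pi_{ik}$. The subscript $ij$ on a norm or inner product stands for $S_i\times T_j$. All constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{basic}
If $K\varepsilon\le1/8$, then every local minimum satisfies $\lambda_k\le2$, $G_{ij}\le\|\bP\|_{S_i}\le2$, and
\begin{align}
&\|\bP-\bU\bU^T\bP\|_F,\ \|\bP-\bP\bV\bV^T\|_F\le\sqrt K\varepsilon, \label{b1}\\
&\|\bP\|_{S_i}^2=\sigma_iG_{ii}+O(\varepsilon), \label{b2}\\
&\lambda_k^2s_{ik}+\omega_{ik}=\sigma_i\pi_{ik}+O(\varepsilon), \label{b3}\\
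&\ip{\bQ_k}{\bP_k}_{ij}\le6\varepsilon\ \ (i\ne j),\quad \lambda_k^2|s_{ik}-t_{ik}|\le12\varepsilon, \label{b4}\\
&\textstyle\sum_k(1-s_{ik})\,\omega_{ik}\le5\eta, \label{b5}\\
&\textstyle s_{ik}\sum_{j\ne i}\omega_{jk}\le5\eta. \label{b6}
\end{align}
\end{lemma}
\begin{IEEEproof}
Eq.~\ref{k3} gives $\lambda_k\le\|\bA\|_2\le2$. Let $\bZ=\bP-\bU\bU^T\bP$. By eq.~\ref{k1}, and by eq.~\ref{k2} with $\bB'=\bU\bU^T\bB\ge\bo$, we have $\ip{\bP-\bA}{\bZ}\le0$. Since $\bZ$ has rank at most $K$, this gives $\|\bZ\|_F^2\le\ip{\bE}{\bZ}\le\sqrt K\varepsilon\|\bZ\|_F$. Together with the transposed argument, this proves eq.~\ref{b1}.

On the rows $S_i$, $\bP$ is the sum of $\bZ$ and the rank-one matrix $\bu_i\bu_i^T\bP$. So these rows have nuclear norm at most $\|\bP\|_{S_i}+K\varepsilon$. By eq.~\ref{k1},
\begin{equation*}
\|\bP\|_{S_i}^2=\sigma_iG_{ii}+\ip{\bE}{\bP}_{S_i}\le(1+\varepsilon)\|\bP\|_{S_i}+K\varepsilon^2 .
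\end{equation*}
Hence $\|\bP\|_{S_i}\le2$, the nuclear norm is at most $3$, and eq.~\ref{b2} holds. The same bounds hold for the columns $T_i$. Eq.~\ref{b3} is eq.~\ref{k1} summed over $S_i$.

Let $\partial_i$ be the cut of $(S_i,T_i)$, and let $e_{ik}=\ip{\bA}{\bP_k}_{\partial_i}\ge0$. The nuclear norm bounds give $\sum_ke_{ik}=\ip{\bE}{\bP}_{\partial_i}\le6\varepsilon$. Now eq.~\ref{b4} follows from eq.~\ref{c1} and eq.~\ref{c2}. Summing eq.~\ref{c3} over $k$ and using $\sum_k\sqrt{e_{ik}}\le\sqrt6\,\eta$ gives eq.~\ref{b5}. Applying eq.~\ref{c3} to $(S_i^c,T_i^c)$, with $\|\bP\|_F\le2\sqrt K$, gives eq.~\ref{b6}.
\end{IEEEproof}

The second lemma improves a rough match to an accurate one.

\begin{lemma}\label{refine}
(a) Suppose that $0\le2\zeta\le\lambda_k$, $\lambda_k>0$, and
\begin{equation*}
\|\lambda_k\bw_k-\sigma_ky_{kk}\bu_k\|\le\zeta,\qquad\|\lambda_k\bh_k-\sigma_kx_{kk}\bv_k\|\le\zeta .
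\end{equation*}
Then $\lambda_k\|\bw_k-\bu_k\|\le\sqrt2\zeta$ and $\|\bP_k-\sigma_k\bu_k\bv_k^T\|_F\le5\zeta$.

(b) If $K\varepsilon\le\sigma_K/8$, then every KKT point with $\|\bP_k-\sigma_k\bu_k\bv_k^T\|_F\le\sigma_K/4$ for all $k$ recovers the clusters.
\end{lemma}
\begin{IEEEproof}
(a) The vector $\bw_k$ is within $\zeta/\lambda_k$ of the line through $\bu_k$, and $x_{kk}\ge0$. So $\|\bw_k-\bu_k\|\le\sqrt2\zeta/\lambda_k\le1$ and $x_{kk}\ge1/2$. The same holds for $\bh_k$, $\bv_k$, and $y_{kk}$. Taking inner products of the two given differences with $\bu_k$ and $\bv_k$ and adding, we get $|\lambda_k-\sigma_k|(x_{kk}+y_{kk})\le2\zeta$. The total error is thus at most $(2\sqrt2+2)\zeta$.

(b) We have $\lambda_k\ge3\sigma_K/4$. Let $\tilde\bw$ be $\bw_k$ with the entries in $S_k$ set to zero. Put $p_k=\|\tilde\bw\|$ and $q_k=\sqrt{1-t_{kk}}$. Eq.~\ref{k1} gives $\lambda_kp_k^2=\tilde\bw^T(\bA-\bQ_k)\bh_k$. Entrywise, $\bQ_k$ is at least the sum over $i\ne k$ of the restriction of $\bP_i$ to block $i$. Each such restriction is within $\sigma_K/4$ of $\sigma_i\bu_i\bv_i^T$. Therefore
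\begin{equation*}
\lambda_kp_k^2\le\varepsilon p_k+\frac{\sigma_K}4\sum_{i\ne k}\sqrt{s_{ik}t_{ik}}\le\varepsilon p_k+\frac{\lambda_k}3p_kq_k .
\end{equation*}
The same holds with $p_k$ and $q_k$ exchanged, so
\begin{equation*}
\max(p_k,q_k)\le3\varepsilon/(2\lambda_k)\le2\varepsilon/\sigma_K .
\end{equation*}
Since $\bw_k^T\bw_l\le p_k+p_l$ and $\bh_k^T\bh_l\le q_k+q_l$, eq.~\ref{r2} follows.

On $S_k$, the norm of $\bQ_k\bh_k$ is at most $\sum_{l\ne k}\lambda_lp_l\,\bh_l^T\bh_k\le6K\varepsilon^2/\sigma_K\le\varepsilon$. By eq.~\ref{k3}, $\lambda_k\bw_k-\sigma_ky_{kk}\bu_k$ has norm at most $2\varepsilon$ on $S_k$. Outside $S_k$ its norm is $\lambda_kp_k\le3\varepsilon/2$. With the transposed estimate, part (a) applies with $\zeta=3\varepsilon$. It gives eq.~\ref{r1} and $\|\bw_k-\bu_k\|\le6\varepsilon/\sigma_K$.

Finally, let $\bb_k=\bw_k$ for all $k$, and let $\bz$ be column $n$ of $\bC$. The KKT conditions give
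\begin{equation*}
z_k=\Big[\bw_k^T\ba_n-\sum_{l\ne k}(\bw_k^T\bw_l)z_l\Big]_+
\end{equation*}
and $\|\bB\bz\|^2=\ba_n^T\bB\bz$. Thus $\|\bz\|\le\|\bB\bz\|\le\|\ba_n\|$, and $|z_k-\bu_k^T\ba_n|\le(6+4\sqrt K)\varepsilon\|\ba_n\|/\sigma_K$. This implies eq.~\ref{r3}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of theorem~\ref{fullrank}]
We have $\eta\le\sqrt{c_0}\,\mu^7$, and $c_0$ is taken small enough for each inequality below.

\emph{Step 1: consequences of the rank.} As $\bQ_k$ has rank less than $K$, $\lambda_k\ge\mu$. As $\bP$ and $\bB$ have the same column space, $\bw_k=\bP\bz$ with $\|\bz\|\le1/\mu$. By eq.~\ref{b1},
\begin{equation*}
\sum_i(s_{ik}-x_{ik}^2)=\|\bw_k-\bU\bU^T\bw_k\|^2\le K\varepsilon^2/\mu^2,
\end{equation*}
and similarly for $\bh_k$. Write the restriction of $\bP_k$ to block $i$ as $\pi_{ik}\bu_i\bv_i^T+\bY_{ik}$. The two terms are orthogonal, and $\|\bY_{ik}\|_F^2=\lambda_k^2(s_{ik}t_{ik}-x_{ik}^2y_{ik}^2)$. Hence
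\begin{equation}
\sum_{i,k}\|\bY_{ik}\|_F^2\le8K^2\varepsilon^2/\mu^2\le\eta. \label{Y}
\end{equation}
Eq.~\ref{b1} also gives $\sigma_K(\bU^T\bP)\ge\mu/2$. So $\|\bP\|_{S_i}\ge\mu/2$, and $G_{ii}\ge\mu^2/5$ by eq.~\ref{b2}.

\emph{Step 2: matching clusters to factors.} Let $\delta=\mu^2/64$. If $s_{ik}>1-\delta$ for some $k$, we call cluster $i$ of the first kind and match it to one such $k$. Otherwise we call it of the second kind. In that case eq.~\ref{b5} and eq.~\ref{Y} give
\begin{align*}
5\eta/\delta\ge\sum_k\omega_{ik}&\ge\|\bP\|_{ii}^2-\sum_k\|\bP_k\|_{ii}^2\\
&\ge G_{ii}^2-\sum_k\pi_{ik}^2-\eta\\
&\ge G_{ii}\big(G_{ii}-\max_k\pi_{ik}\big)-\eta .
\end{align*}
We match $i$ to a maximizing $k$, so that $G_{ii}-\pi_{ik}=O(\eta/\mu^4)$. Subtracting eq.~\ref{b3} from eq.~\ref{b2}, we get
\begin{equation*}
\|\bQ_k\|_{S_i}^2\le\ip{\bQ_k}{\bP}_{S_i}=O(\eta/\mu^4)\le(\mu/8)^2 .
\end{equation*}
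For both kinds, the matched factor therefore has $\lambda_k^2s_{ik}=\|\bP_k\|_{S_i}^2\ge\mu^2/8$. It follows that $s_{ik}\ge2\delta$ and, by eq.~\ref{b3}, that $\pi_{ik}\ge\mu^2/10$.

Suppose that clusters $i\ne j$ are matched to the same $k$. If one is of the first kind, then $s_{ik}+s_{jk}>1$, which is impossible. If both are of the second kind, then rows $i$ and $j$ of $\bU^T\bP$ are within $\sqrt2\mu/8$ of a rank-one matrix, which contradicts $\sigma_K(\bU^T\bP)\ge\mu/2$. So the matching is a bijection, and after reordering,
\begin{equation}
s_{kk}\ge2\delta,\qquad\pi_{kk}\ge\mu^2/10\quad\text{for all }k. \label{match}
\end{equation}

\emph{Step 3: each factor is close to its cluster.} By eq.~\ref{b6} and eq.~\ref{match}, $\sum_{j\ne k}\omega_{jk}=O(\eta/\mu^2)$. For $j\ne k$,
\begin{equation*}
\omega_{jk}\ge\ip{\bP_j}{\bP_k}_{jj}=\pi_{jj}\pi_{jk}+\ip{\bY_{jj}}{\bY_{jk}} .
\end{equation*}
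With eq.~\ref{Y} and eq.~\ref{match}, this gives $\sum_{j\ne k}\pi_{jk}=O(\eta/\mu^4)$. Summing eq.~\ref{b3} over the clusters $j\ne k$, we get $\lambda_k^2(1-s_{kk})=O(\eta/\mu^4)$. By eq.~\ref{b4} the same holds for $t_{kk}$. Therefore
\begin{align*}
\lambda_k^2-\pi_{kk}^2&=\|\bP_k-\pi_{kk}\bu_k\bv_k^T\|_F^2\\
&=\lambda_k^2(1-s_{kk}t_{kk})+\|\bY_{kk}\|_F^2=O(\eta/\mu^4).
\end{align*}
For $l\ne k$ we have $1-s_{kl}\ge s_{ll}\ge2\delta$. So eq.~\ref{b5} gives $\omega_{kk}\le\sum_{l\ne k}\omega_{kl}=O(\eta/\mu^2)$. Eq.~\ref{b3} with $i=k$ now reads $\sigma_k\pi_{kk}=\pi_{kk}^2+O(\eta/\mu^4)$, and hence $|\pi_{kk}-\sigma_k|=O(\eta/\mu^6)$. Altogether,
\begin{equation*}
\|\bP_k-\sigma_k\bu_k\bv_k^T\|_F=O(\sqrt\eta/\mu^2+\eta/\mu^6)\le\mu/4,
\end{equation*}
and lemma~\ref{refine}(b) completes the proof.
\end{IEEEproof}

\subsection{Noisy data and arbitrary local minima}\label{all}
We now drop the assumption on the rank. In its place, the strengths are assumed to be distinct and balanced with a margin:
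\begin{equation*}
\gamma=\min\big\{\sigma_1-\sigma_2,\ldots,\sigma_{K-1}-\sigma_K,\ \sigma_K-1/\sqrt2\big\}>0 .
\end{equation*}

\begin{theorem}\label{shallow}
There is an absolute constant $d$ with the following property. Let $0<\rho\le\gamma$ and $\varepsilon\le\rho^d$. At every local minimum, each factor is within Frobenius distance $\rho$ of its restriction to a single block. Moreover, either the local minimum recovers the clusters, or $J$ can be lowered by at least $\gamma\rho^2/40$ by replacing one factor with a nonnegative rank-one matrix within Frobenius distance $\rho$ of it.
\end{theorem}
\begin{IEEEproof}
Since $K\gamma\le1-1/\sqrt2$, we have $K\le1/\rho$ and $\rho<1/6$. So lemma~\ref{basic} applies for large $d$.

\emph{Step 1: no factor mixes two clusters.} Fix $i,j$ with $\sigma_i<\sigma_j$, and put $\psi_k=\lambda_k^2s_{ik}s_{jk}$. We omit the index $k$ where it is fixed. By eq.~\ref{b1}, $\|\bP-\bU\bU^T\bP\bV\bV^T\|_F=O(\eta)$, so $\ip{\bP_k}{\bP}_{pq}=\lambda x_py_qG_{pq}+O(\eta)$ for all clusters $p,q$. On the other hand, $\ip{\bP_k}{\bP}_{pq}=\lambda^2s_pt_q+\ip{\bQ_k}{\bP_k}_{pq}$. With eq.~\ref{b4} we get
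\begin{align}
&\lambda x_iy_jG_{ij}=\psi+O(\eta),\quad \lambda x_jy_iG_{ji}=\psi+O(\eta), \label{off}\\
&\lambda^2s_p^2-O(\eta)\le\pi_pG_{pp}\le\lambda^2s_p^2+\omega_p+O(\eta). \label{diag}
\end{align}
The products $s_i\omega_j$ and $s_j\omega_i$ are $O(\eta)$ by eq.~\ref{b6}. So is $\omega_i\omega_j$, by eq.~\ref{b5}, because $\min(s_i,s_j)\le1/2$ and $\omega_i,\omega_j\le4$.

Let $\kappa=G_{jj}/\sigma_j$. The lower bound in eq.~\ref{diag} and eq.~\ref{b3} give $\lambda^2s_j^2\le\kappa(\lambda^2s_j+\omega_j)+O(\eta)$. Multiplying by $s_i$, we get $\psi\cdot(s_j-\kappa)\le O(\eta)$. If $s_j>\kappa$, this implies $\lambda^2s_i(s_j-\kappa)^2=O(\eta)$, and so $\lambda^2s_i(s_j-\kappa)=O(\sqrt\eta)$. Thus in all cases
\begin{equation*}
\psi_k\le\kappa\lambda_k^2s_{ik}+O(\sqrt\eta).
\end{equation*}
We sum this over $k$. On the right, $\sum_k\lambda_k^2s_{ik}\le\|\bP\|_{S_i}^2=\sigma_iG_{ii}+O(\varepsilon)$. On the left, eq.~\ref{b4} gives $G_{ij}^2\le\|\bP\|_{ij}^2=\sum_k\psi_k+O(K\varepsilon)$, and the same bound holds for $G_{ji}^2$. Therefore
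\begin{equation*}
G_{ij}G_{ji}\le\frac{\sigma_i}{\sigma_j}G_{ii}G_{jj}+O(K\sqrt\eta).
\end{equation*}
Returning to a single factor, eq.~\ref{off} and eq.~\ref{diag} give
\begin{align*}
\psi^2&=\pi_i\pi_jG_{ij}G_{ji}+O(\eta)\\
&\le\frac{\sigma_i}{\sigma_j}(\lambda^2s_i^2+\omega_i)(\lambda^2s_j^2+\omega_j)+O(K\sqrt\eta)\\
&=\frac{\sigma_i}{\sigma_j}\,\psi^2+O(K\sqrt\eta).
\end{align*}
As $1-\sigma_i/\sigma_j\ge\gamma$, we conclude that for all $k$ and all $i\ne j$,
\begin{equation}
(\lambda_k^2s_{ik}s_{jk})^2=O(K\sqrt\eta/\gamma). \label{nomix}
\end{equation}

Assign factor $k$ to a cluster $i$ with $s_{ik}\ge1/K$, and let $\bar\bP_k$ be its restriction to block $i$. By eq.~\ref{b4},
\begin{equation*}
\|\bP_k-\bar\bP_k\|_F^2=\lambda_k^2(1-s_{ik}t_{ik})\le2K\sum_{j\ne i}\lambda_k^2s_{ik}s_{jk}+12\varepsilon .
\end{equation*}
Let $\theta=\rho^{d'}$, where $d'$ is an absolute constant large enough for the two steps below. By eq.~\ref{nomix} and $K,1/\gamma\le1/\rho$, we can then choose $d$ so that
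\begin{equation}
\varepsilon\le\theta^3,\qquad\sum_k\|\bP_k-\bar\bP_k\|_F\le\theta^3. \label{pure}
\end{equation}
This proves the first assertion.

\emph{Step 2: a light factor and an empty cluster.} We show that either the clusters are recovered, or there are $k$ and $j$ such that
\begin{equation}
\lambda_k\le\sigma_j-\gamma/2,\qquad\|\bP^T\bu_j\|,\ \|\bP\bv_j\|\le2\theta. \label{light}
\end{equation}
Suppose that no factor is assigned to some cluster $j$. Then the last two bounds follow from eq.~\ref{pure}, and two factors are assigned to another cluster $i$. Eq.~\ref{b2} implies $\|\bP\|_{S_i}\le1+O(\varepsilon)$. By nonnegativity, one of the two factors has $\lambda_k\le1/\sqrt2+O(\theta^3)\le\sigma_j-\gamma/2$.

Otherwise we reorder so that factor $k$ is assigned to cluster $k$. If some $\lambda_k\le\theta$, then eq.~\ref{light} holds with $j=k$. If all $\lambda_k>\theta$, then $\bh_k$ has norm at most $\theta^2$ outside $T_k$. Hence $\|\bQ_k\bh_k\|=O(\theta^2)$ and $\|\bA\bh_k-\sigma_ky_{kk}\bu_k\|=O(\theta^2)$. By eq.~\ref{k3} and the transposed estimates, lemma~\ref{refine}(a) applies with $\zeta=O(\theta^2)$. Lemma~\ref{refine}(b) then shows that the clusters are recovered.

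\emph{Step 3: the improving step.} Assume eq.~\ref{light}, and let $\tau=\rho/3$. Replace $\bP_k$ by $(\sqrt{\lambda_k}\bw_k+\tau\bu_j)(\sqrt{\lambda_k}\bh_k+\tau\bv_j)^T$. The change is
\begin{equation*}
\bDel=\tau\sqrt{\lambda_k}\,(\bw_k\bv_j^T+\bu_j\bh_k^T)+\tau^2\bu_j\bv_j^T,
\end{equation*}
and $\|\bDel\|_F\le2\tau+\tau^2\le\rho$. Since $\lambda_kx_{jk}\le\|\bP^T\bu_j\|\le2\theta$ and $x_{jk}\le1$, we have $\sqrt{\lambda_k}\,x_{jk}=O(\sqrt\theta)$. The same holds for $y_{jk}$. It follows that
\begin{align*}
\ip{\bA-\bP}{\bDel}&=\sigma_j\tau^2+O(\sqrt\theta),\\
\|\bDel\|_F^2&=2\lambda_k\tau^2+\tau^4+O(\sqrt\theta).
\end{align*}
So $J$ changes by $(\lambda_k-\sigma_j)\tau^2+\tau^4/2+O(\sqrt\theta)$. This is at most $-\gamma\rho^2/36+O(\sqrt\theta)\le-\gamma\rho^2/40$.
\end{IEEEproof}

When $\varepsilon=0$, step 1 shows that every local minimum is aligned. For rank-one blocks, theorem~\ref{unique} therefore needs only distinct $\sigma_i$ in place of untied data. If in addition the items have unit length, then $\sigma_i^2=|T_i|$. The hypotheses then say that the cluster sizes are distinct and that the largest is less than twice the smallest.

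The second alternative in theorem~\ref{shallow} cannot be removed for any $\varepsilon>0$. Fix $1/\sqrt2<\sigma<1$ and a small $\delta>0$, and put $m=1+1/\delta$ and $\bz=(-\delta,1,0,0)^T$. Let $\bC=\bB^T$ and $\bA=\bB\bB^T+\sigma\bz\bz^T-\tau\bL$, where
\begin{equation*}
\bB=\begin{bmatrix}1&0\\\delta&0\\\delta&\delta\\0&\delta\end{bmatrix},\quad
\bL=\begin{bmatrix}-\delta&0&1&0\\0&-1&1&0\\1&1&-m&m\\0&0&m&-m\end{bmatrix}.
\end{equation*}
For small $\tau>0$, $\bA$ is nonnegative and within $O(\delta)$ of $\mathrm{diag}(1,\sigma,0,0)$, while $\bP$ misses the second cluster. The gradient $\tau\bL\bB$ is zero on the support of $\bB$ and positive elsewhere. Consider a direction $(\dot\bB,\dot\bC)$ that preserves the zeros, and let $\dot\bP=\dot\bB\bC+\bB\dot\bC$. At $\tau=0$, the second derivative of $J$ in this direction is
\begin{equation*}
\|\dot\bP\|_F^2-2\sigma(\bz^T\dot\bb_1)(\bz^T\dot\bc_1)\ge(1-\sigma)\|\dot\bP\|_F^2,
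\end{equation*}
because $\dot\bP^T\bz=(\bz^T\dot\bb_1)\bb_1$, $\dot\bP\bz=(\bz^T\dot\bc_1)\bb_1$, $\bz^T\bb_1=0$, and $\|\bb_1\|\ge\|\bz\|$. Neither column of $\bB$ has its support inside that of the other, so $\dot\bP=\bo$ only for rescalings of the factors. After fixing the scaling, the second-order sufficient conditions thus hold for small $\tau>0$, and $(\bB,\bC)$ is a local minimum.

\section{Unipartite graph case}\label{unipartite}
The results above apply directly to the affinity matrix of an undirected or directed graph, with $S_i=T_i$. For undirected graphs it is also common to use the symmetric NMF, which minimizes $\frac12\|\bA-\bB\bB^T\|_F^2$ over $\bB\ge\bo$. The same method gives its exact threshold.

\begin{theorem}\label{symmetric}
Let $\bA=\sum_{i=1}^K\sigma_i\bu_i\bu_i^T$, where $\sigma_1>\cdots>\sigma_K>0$ and $\bu_i$ is a nonnegative unit vector supported in $S_i$. Every local minimum of the symmetric NMF with $K$ factors is global if and only if $\sigma_1\le2\sigma_K$.
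\end{theorem}
\begin{IEEEproof}
At a local minimum, eqs.~\ref{k1}--\ref{k3} hold with $\bC=\bB^T$. The proof of eq.~\ref{b1} uses only these, so every $\bb_k$ is a combination of the $\bu_i$.

Suppose that $\bb_k\ne\bo$ and $0<s=s_{ik}<1$. With $S=T=S_i$, the variation in $x$ from the proof of theorem~\ref{cut} preserves symmetry. By eq.~\ref{hess}, $0\le\phi_{xx}=-\ip{\bQ_k}{\bP_k}_\partial\le0$. Hence the mixed derivative with respect to $x$ and the scale of any other factor $\bP_l$ vanishes, that is, $\ip{\bT\circ\bP_k}{\bP_l}=0$. Let $p$ and $q$ be the inner products of $\bb_k$ and $\bb_l$ on $S_i$ and on its complement. The two conditions read $pq=0$ and $(1-s)p^2=sq^2$, so $p=q=0$. Thus $\bb_k$ is orthogonal to all other columns, and by eq.~\ref{k3} it is an eigenvector of $\bA$. This is impossible, since the $\sigma_i$ are distinct.

So every column is a multiple of one $\bu_i$. By eq.~\ref{k1}, the weights in an occupied block $i$ sum to $\sigma_i$. If the local minimum is not global, then some block $j$ is empty. Adding $\tau\bu_j$ to $\bb_k$ changes the objective by $(\lambda_k-\sigma_j)\tau^2+\tau^4/2$, so all $\lambda_k\ge\sigma_j$. Two factors then share a block $i$. Moving a little weight between them leaves $\bP$ unchanged and gives another local minimum, so both weights strictly exceed $\sigma_j$. Hence $\sigma_1\ge\sigma_i>2\sigma_j\ge2\sigma_K$.

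Conversely, let $\sigma_1>2\sigma_K$. Fit block $1$ by two equal factors, and each of the blocks $2,\ldots,K-1$ by one factor. By theorem~\ref{aligned}(b), this is a local minimum even without the symmetry constraint. Its value is $\sigma_K^2/2>0$, so it is not global.
\end{IEEEproof}

For a disjoint union of cliques of distinct sizes, with loops, $\sigma_i$ is the size of clique $i$. Spurious local minima are then absent exactly when the largest clique is at most twice the smallest.

\section{Related works}\label{rw}
Ding et al.~\cite{Ding2,Ding} related the symmetric and orthogonal forms of NMF to $K$-means and spectral clustering. Mirzal and Furukawa~\cite{Mirzal} took up the rectangular problem without orthogonality constraints. These works compare objective functions and first-order conditions. As the first example in section~\ref{main} shows, such conditions do not imply a clustering. Algorithms with recovery guarantees are known for separable data \cite{Arora} and from a good starting point \cite{LLR}, but those results do not describe all local minima of eq.~\ref{nmf}.

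The closest work is that of Zhang~\cite{Zhang}. His positive result, like that of Fattahi and Sojoudi~\cite{Fattahi} for an $\ell_1$ loss, concerns a ground truth of rank one. His counterexample of higher rank places all factors on one heavy block, and our sharpness examples use the same mechanism. Theorems~\ref{aligned}, \ref{unique}, and \ref{symmetric} show that, apart from ties, spending several factors on a heavy block is the only way to miss a cluster. Zhang also showed that an arbitrarily small perturbation of the measurement operator can create spurious local minima. The example after theorem~\ref{shallow} is an analogue for additive noise, and theorems~\ref{fullrank} and \ref{shallow} show what remains true despite this instability. To our knowledge, these are the first clustering guarantees that cover arbitrary local minima of the standard NMF for every $K$.

Qian et al.~\cite{Qian} classified the local minima of $K$-means on well-separated mixtures. There, several centers may share a cluster and one center may serve several clusters. Our theorems are counterparts for NMF, where the second pattern requires a tie, or a near tie under noise. Bjorck et al.~\cite{Bjorck} showed that in random planted NMF problems the gradient tends to point towards the solution, which does not exclude spurious local minima. Guo and Holy~\cite{Guo} found experimentally that adding factors and merging redundant ones improves NMF solutions. This agrees with theorem~\ref{fullrank}, by which a wrong local minimum is nearly rank deficient.

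Two of our tools are standard. Eq.~\ref{k3} is the fixed-point equation of the rank-one residue iteration \cite{Ho}. The computation leading to eq.~\ref{hess} is a bipartite form of the ground-state transform used in spectral graph theory.

\section{Conclusion}\label{conc}
The second-order optimality conditions of the standard NMF limit how a factor can cross a weak cut of the data. For generic balanced block-diagonal data, this leaves the correct clustering as the only local minimum. For noisy rank-one blocks, it forces every local minimum of full numerical rank to be nearly orthogonal and to cluster the features and items simultaneously.

These results concern the objective function, and they do not show that a particular solver avoids saddle points. We have not optimized the exponents in theorems~\ref{fullrank} and \ref{shallow}, and we do not know whether the factor $K$ in the noise condition of theorem~\ref{fullrank} is necessary.

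\begin{thebibliography}{99}
\bibitem{Xu} W.~Xu, X.~Liu, and Y.~Gong, ``Document clustering based on non-negative matrix factorization,'' Proc.~ACM SIGIR, pp.~267-73, 2003.

\bibitem{Kim} J.~Kim and H.~Park, ``Sparse nonnegative matrix factorization for clustering,'' CSE Technical Reports, Georgia Institute of Technology, 2008.

\bibitem{Mirzal} A.~Mirzal and M.~Furukawa, ``On the clustering aspect of nonnegative matrix factorization,'' Proc.~Int'l Conf.~on Electronics and Information Engineering, Vol.~1, pp.~405-8, 2010.

\bibitem{Zhang} R.Y.~Zhang, ``Nonnegative low-rank matrix recovery can have spurious local minima,'' arXiv:2505.03717, 2025, revised 2026.

\bibitem{Ding2} C.~Ding, X.~He, and H.D.~Simon, ``On the equivalence of nonnegative matrix factorization and spectral clustering,'' Proc.~SIAM Data Mining Conference, pp.~606-10, 2005.

\bibitem{Ding} C.~Ding, T.~Li, W.~Peng, and H.~Park, ``Orthogonal nonnegative matrix t-factorizations for clustering,'' Proc.~ACM SIGKDD, pp.~126-35, 2006.

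\bibitem{Arora} S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra, ``Computing a nonnegative matrix factorization -- provably,'' Proc.~ACM STOC, pp.~145-62, 2012.

\bibitem{LLR} Y.~Li, Y.~Liang, and A.~Risteski, ``Recovery guarantee of non-negative matrix factorization via alternating updates,'' arXiv:1611.03819, 2016.

\bibitem{Fattahi} S.~Fattahi and S.~Sojoudi, ``Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis,'' Journal of Machine Learning Research, Vol.~21, 2020.

\bibitem{Qian} W.~Qian, Y.~Zhang, and Y.~Chen, ``Structures of spurious local minima in $k$-means,'' arXiv:2002.06694, 2020.

\bibitem{Bjorck} J.~Bjorck et al., ``Characterizing the loss landscape in non-negative matrix factorization,'' Proc.~AAAI, 2021.

\bibitem{Guo} Y.~Guo and T.E.~Holy, ``An optimal pairwise merge algorithm improves the quality and consistency of nonnegative matrix factorization,'' arXiv:2408.09013, 2024.

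\bibitem{Ho} N.-D.~Ho, P.~Van Dooren, and V.D.~Blondel, ``Descent methods for nonnegative matrix factorization,'' arXiv:0801.3199, 2008.
\end{thebibliography}
\end{document}
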